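# The 2-mixing size of a linear process

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how fast two observations $Z_0$ and $Z_t$ of a linear process become independent. For Gaussian innovations the 2-mixing coefficient has the order of the autocovariance. We show that for smooth non-Gaussian innovations with all moments it has the order of the autocovariance *plus the moving average coefficient*, in the sense of decreasing envelopes. This holds for arbitrary square summable coefficients under a mild condition on ties. Neither that condition nor the moment condition can be dropped.

For power law coefficients we obtain exact asymptotics assuming only that the innovations have finite variance. In particular, fractionally integrated noise is 2-mixing even when it is driven by coin tosses, and in the antipersistent case its 2-mixing size characterises the normal law. Relative perturbations of the coefficients of order $j^{-\kappa}$ preserve 2-mixing if $\kappa>1/2$, and can destroy it completely if $\kappa<1/2$.

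*Keywords:* 2-mixing, linear process, long memory, all-pass filter, discrete innovations.

## 1 Introduction

The mixing properties of the linear process

$$Z_t=\sum_{j\ge0}a_j\varepsilon_{t-j}\tag{1.1}$$

have been studied for many decades. Chanda (1974), Gorodetskii (1977) and Pham and Tran (1985) give sufficient conditions for strong mixing, and Andrews (1984) shows that it can fail for discrete innovations. Variance bounds in kernel smoothing need much less than strong mixing. It suffices to control the dependence between the two variables $Z_0$ and $Z_t$, which is the notion of 2-mixing (Bosq, 1998). Johannes and Subba Rao (2007) express rates of convergence through the *2-mixing size* $\mathfrak v$, the exponent at which this dependence decays. Fryzlewicz and Subba Rao (2011) bound it for ARCH processes.

For Gaussian processes $\mathfrak v$ equals the decay exponent of the autocovariance (Kolmogorov and Rozanov, 1960). For other linear processes only partial results seem to be available. Take long memory coefficients of order $j^{-\theta}$, and innovations with a smooth density and $\ell>2$ moments. Johannes and Subba Rao (2007, Appendix A.4) then obtain

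$$(2\theta-1)\frac{\ell}{2(\ell+1)}\le\mathfrak v\le(2\theta-1)\frac{\ell}{\ell-2}.\tag{1.2}$$

For regularly varying long memory coefficients and smooth innovations there are also expansions of the joint density whose leading term is the autocovariance (Giraitis, Koul and Surgailis, 1996; Koul and Surgailis, 2002). These results leave open a basic question, which we have not seen addressed. *Which features of a general sequence $\{a_j\}$ determine the 2-mixing size?* We show that there are two, the decay of the autocovariance and the decay of the sequence itself. The main point is a converse: fast 2-mixing of a non-Gaussian linear process forces its coefficients to decay equally fast.

The converse has qualitative ancestors. By the Darmois–Skitovich theorem, independent linear forms cannot share a non-Gaussian summand (Kagan, Linnik and Rao, 1973). Non-Gaussian filters can also be identified from higher order cumulants (Lii and Rosenblatt, 1982) or from the pairwise dependence of residuals (Velasco, 2022). However, bounding a joint cumulant through a mixing inequality loses a power. Moreover, the cumulants that are free of cancellation control only $a_t^2$. Our bound is linear in $a_t$ and loses only a constant.

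In Section 3 we expand the joint density of $(Z_0,Z_t)$ in total variation. In Section 4 we determine the 2-mixing rate for arbitrary coefficients and show that our conditions are needed. In Section 5 we treat power law coefficients with arbitrary innovations. The proofs are collected in the appendix.

## 2 Notation

The $\varepsilon_t$ in (1.1) are iid copies of a variable $\varepsilon$ with mean $0$, variance $1$ and characteristic function $\phi$. We suppose that infinitely many $a_j$ are non-zero, since otherwise the process is finitely dependent. Rescaling and shifting time do not affect mixing, so we take $\sum a_j^2=1$ and $a_0\ne0$. In examples this normalisation is left implicit. Define

$$\alpha(t)=\sup_{A\in\sigma(Z_0),\,B\in\sigma(Z_t)}|P(A\cap B)-P(A)P(B)|.$$

Let $\beta(t)\ge2\alpha(t)$ be the total variation distance between the law of $(Z_0,Z_t)$ and the product of its marginals. Put

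$$r(t)=\sum_ja_ja_{j+t},\qquad R(t)=\sum_j|a_ja_{j+t}|,\qquad \mu(t)=E\,|E(Z_t\mid Z_0)|.$$

Note that $R(t)\le1$ and $R(t)\to0$.

**Definition 2.1.** The *envelope* of a bounded sequence $x$ is $x^*(t)=\sup_{k\ge t}|x(k)|$. Its *size* is $\sup\{v\ge0:x(t)=O(t^{-v})\}$. The sizes of $\alpha$, $r$ and $a$ are denoted by $\mathfrak v$, $\mathfrak u$ and $\theta$.

For Gaussian innovations $|r(t)|/(2\pi)\le\alpha(t)\le|r(t)|/4$ by the Kolmogorov–Rozanov theorem, so $\mathfrak v=\mathfrak u$.

We write $f$ for the density of $Z_0$, $f_t$ for that of $(Z_0,Z_t)$, and $m_t(x)=E(Z_t\mid Z_0=x)$. Also $g\otimes h(x,y)=g(x)h(y)$, and $S$ is the forward shift, $(Sx)(t)=x(t+1)$. The symbols $\lesssim$ and $\asymp$ denote one- and two-sided bounds up to constants that may depend on the process but not on $t$.

## 3 An expansion of the joint density

Smoothness of the joint law can come from the innovations or from the coefficients.

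**Assumption 3.1 (Smooth innovations).** $|\phi(x)|\le C(1+|x|)^{-\delta}$ for some $C,\delta>0$.

**Assumption 3.2 (Power law coefficients).** $a_j=cj^{-\theta}(1+O(j^{-\kappa}))$ with $c\neq0$, $\theta>1/2$ and $\kappa>1/2$.

Assumption 3.1 is of the type used by Giraitis et al. (1996), and it follows from the density condition behind (1.2). Assumption 3.2 does not restrict the innovations.

**Proposition 3.1.** *Suppose Assumption 3.1 or 3.2 holds. Then $f_t$ exists for large $t$, and the remainder*

$$e(t)=\|f_t-f\otimes f+(fm_t)\otimes f'\|_1$$

*satisfies*

$$\big|\alpha(t)-\tfrac14\|f'\|_1\,\mu(t)\big|\le e(t),\qquad\big|\beta(t)-\tfrac12\|f'\|_1\,\mu(t)\big|\le e(t).\tag{3.1}$$

*Moreover, as $t\to\infty$:*

*(i) $\beta(t)\lesssim R(t)$ and $e(t)=o(R(t))$.*

*(ii) If Assumption 3.1 holds and $E|\varepsilon|^3<\infty$, then*

$$\beta(t)\lesssim|r(t)|+a^*(t),\qquad e(t)\lesssim R(t)\{|r(t)|+a^*(t)\}.$$

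**Remark 3.1.** Part (i) gives $\mathfrak v\ge(2\theta-1)\wedge\theta$ with two moments only. For long memory this is more than twice the lower bound in (1.2), whatever the value of $\ell$. Part (ii) takes account of cancellation in $r(t)$, which matters when the coefficients oscillate. $\square$

## 4 The 2-mixing size for arbitrary coefficients

Innovations that carry equal coefficients enter $Z_0$ symmetrically, so $Z_0$ cannot distinguish between them. We therefore need to keep track of ties. Let $\lambda_1>\lambda_2>\cdots$ be the distinct non-zero values of $|a_j|$, and define the polynomials

$$Q_n(z)=\sum_{j:\,|a_j|=\lambda_n}\operatorname{sgn}(a_j)\,z^j .$$

**Assumption 4.1 (Ties).** The polynomials $Q_1,Q_2,\dots$ have no common zero in $|z|\le1$.

This holds as soon as *one* non-zero value of $|a_j|$ occurs only once. Indeed, some $Q_n$ is then a monomial, while the polynomial containing $j=0$ does not vanish at the origin. It also holds if $\sum|a_j|<\infty$ and the transfer function $\sum a_jz^j=\sum\lambda_nQ_n(z)$ has no zero in $|z|\le1$.

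Our main result is the following.

**Theorem 4.1.** *Suppose $\varepsilon$ is not Gaussian, has moments of all orders and satisfies Assumption 3.1.*

*(i) Under Assumption 4.1,*

$$\alpha^*(t)\asymp\beta^*(t)\asymp r^*(t)+a^*(t),\tag{4.1}$$

*and $\alpha^*(t)\sim\frac12\beta^*(t)\sim\frac14\|f'\|_1\,\mu^*(t)$ as $t\to\infty$. In particular*

$$\mathfrak v=\mathfrak u\wedge\theta .$$

*(ii) Without Assumption 4.1, we have $\mathfrak u\wedge\theta\le\mathfrak v\le\mathfrak u\wedge2\theta$.*

The proof of the lower bound in (4.1) does not use Assumption 3.1, so that bound also holds for discrete innovations. Since $|r(t)|\le a^*(t)\sum|a_j|$, the next corollary is immediate.

**Corollary 4.2.** *Under the conditions of Theorem 4.1(i), let $w$ be positive and non-increasing. Then $\alpha(t)=O(w(t))$ if and only if $r(t)=O(w(t))$ and $a_t=O(w(t))$. If $\sum|a_j|<\infty$, then $\alpha^*\asymp a^*$.*

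**Remark 4.1 (Example).** Let $\sum a_jz^j=\exp\{-(1+z)/(1-z)\}$. This function is bounded in the unit disc and has modulus one almost everywhere on the circle. Hence $r(t)=0$ for all $t\ge1$, and with Gaussian innovations the process is iid.

Since $a_1^2=4e^{-2}>1/2$, the value $|a_1|$ occurs only once and Assumption 4.1 holds. In terms of Laguerre polynomials, $a_j=e^{-1}L_j^{(-1)}(2)$. Fejér's formula (Szegő, 1975, Theorem 8.22.1) gives

$$a_j=cj^{-3/4}\cos(2\sqrt{2j}+\pi/4)+O(j^{-5/4}),\qquad c>0.$$

Therefore $\alpha^*(t)\asymp t^{-3/4}$ for *every* innovation law in Theorem 4.1, however close it is to the normal. $\square$

### 4.1 The role of the assumptions

The formula $\mathfrak v=\mathfrak u\wedge\theta$ can fail if we drop the condition on ties, or if we assume only finitely many moments.

**Proposition 4.3.** *(i) Let $\varepsilon$ be as in Theorem 4.1, and let $\theta>1$ and $\eta>0$. There are coefficients with $a^*(t)\asymp t^{-\theta}$ and $\mathfrak v\ge2\theta-\eta$.*

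*(ii) Let $\theta>2$ and $k\in\mathbb N$. There is a non-Gaussian linear process satisfying Assumptions 3.1 and 4.1 and $E\varepsilon^{4k}<\infty$, for which $a_t\asymp t^{-\theta}$ for large $t$ but $\alpha(t)=O(t^{-\theta-1})$.*

Thus the factor $2$ in Theorem 4.1(ii) is best possible.

## 5 The 2-mixing size for arbitrary innovations

We now allow any innovations with finite variance, including discrete ones, and impose regularity on the coefficients instead.

**Theorem 5.1.** *Suppose that Assumption 3.2 holds, or that Assumption 3.1 holds and $a_j\sim cj^{-\theta}$ with $c\ne0$.*

*(i) If $1/2<\theta\le1$, then $\alpha(t)\sim\frac12\beta(t)\sim\frac14\|f'\|_1^2\,r(t)$.*

*(ii) If $\theta>1$, then $W=\sum_jE(\varepsilon_{-j}\mid Z_0)$ converges in $L^1$, and*

$$\frac{\alpha(t)}{|a_t|}\to\tfrac14\|f'\|_1E|W|,\qquad\frac{\beta(t)}{|a_t|}\to\tfrac12\|f'\|_1E|W| .$$

*The limits are positive if $\sum a_j\ne0$.*

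For smooth innovations with three moments, part (i) is a total variation form of the expansion of Giraitis et al. (1996). The new point in part (i) is that neither condition is needed.

Consider next fractionally integrated noise, with $\sum a_jz^j=(1-z)^{-d}$ and $0<|d|<1/2$. It satisfies Assumption 3.2 with $\theta=1-d$ and $\kappa=1$, and $|r(t)|\asymp t^{2d-1}$ (Hosking, 1981).

**Corollary 5.2.** *For fractionally integrated noise with any innovations of finite variance, as $t\to\infty$,*

$$\alpha(t)\asymp\begin{cases}t^{2d-1},&\text{if }d>0\text{ or }\varepsilon\text{ is Gaussian};\\ t^{d-1},&\text{if }d<0\text{ and }\varepsilon\text{ is not Gaussian}.\end{cases}$$

**Remark 5.1.** Johannes and Subba Rao (2007, Section 3.1) compare two bounds for the mean squared error of a kernel estimator of an $s$-smooth density under long memory. The first is $T^{-\{(2\theta-1)\wedge 2s/(2s+1)\}}$ and uses linearity. The second is $T^{-\mathfrak vs/(s+1)}$ and uses only 2-mixing. Because of the gap in (1.2), they leave the comparison undecided for non-Gaussian innovations. Under the conditions of Theorem 5.1(i) we have $\mathfrak v=2\theta-1$, so the first bound is always strictly better. $\square$

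Finally, the threshold $1/2$ for $\kappa$ in Assumption 3.2 cannot be lowered.

**Theorem 5.3.** *Let $\theta>1/2$, $0<\kappa<1/2$ and $P(\varepsilon=1)=P(\varepsilon=-1)=1/2$. There are coefficients $a_j=j^{-\theta}(1+O(j^{-\kappa}))$ such that $Z_0$ has an infinitely differentiable density and $\alpha(t)=1/4$ for every $t\ge1$.*

The value $1/4$ is the largest that $\alpha(t)$ can take.

## 6 Discussion

We have found the analogue of the Kolmogorov–Rozanov theorem for pairs of observations from a non-Gaussian linear process. The 2-mixing size is the smaller of the covariance size and the size of the coefficients. It falls below the covariance size when the filter produces enough cancellation, as antipersistent and all-pass filters can. In such cases second order properties give too optimistic a picture of the dependence, even though the process is linear.

Some cases remain open. When Assumption 4.1 fails we have sharp bounds for $\mathfrak v$ but no formula. We have not classified the laws with finitely many moments for which (4.1) holds, and we have not treated the boundary case $\kappa=1/2$.

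## A Appendix: Proofs

Throughout we write $b_j=a_{j+t}$. We use the following classical results.

* For real $X$ and $Y$ that are measurable functions of $Z_0$ and $Z_t$, we have $|\operatorname{cov}(X,Y)|\le4\alpha(t)\|X\|_\infty\|Y\|_\infty$. For $p>2$ we also have $|\operatorname{cov}(X,Y)|\le8\alpha(t)^{1-2/p}\|X\|_p\|Y\|_p$ (Hall and Heyde, 1980, Appendix III).
* A characteristic function of the form $\exp(\text{polynomial})$ is Gaussian (Marcinkiewicz). Independent summands of a Gaussian variable are Gaussian (Cramér). For both see Lukacs (1970).

### A.1 Proofs: The expansion of the joint density

We use Lindeberg's replacement method. Let $\{\varepsilon_j'\}$ be an independent copy of the innovations. For $I\subset\mathbb N_0$, let $Z_t^I$ be $Z_t$ with $\varepsilon_{-j}$ replaced by $\varepsilon'_{-j}$ for all $j\in\mathbb N_0\setminus I$. The characteristic function of $(Z_0,Z_t^I)$ at $(u,w)$ is

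$$\prod_{0\le j<t}\phi(wa_j)\prod_{j\in I}\phi(ua_j+wb_j)\prod_{j\notin I}\phi(ua_j)\phi(wb_j).\tag{A.1}$$

Under Assumption 3.1 we call every $I$ *admissible*. Under Assumption 3.2 the admissible sets are $\{j:j<n\}$ with $0\le n\le\infty$. To *delete the index* $j$ means to remove the terms containing $\varepsilon_{-j}$ or $\varepsilon'_{-j}$ from both coordinates.

Let $\|g\|_{(k)}$ be the largest $L^1$ norm of a partial derivative of $g$ of order at most $k$. We will use repeatedly that

$$\|g(\cdot-v)-g\|_{(k)}\lesssim(1\wedge|v|)\,\|g\|_{(k+1)}.\tag{A.2}$$

**Lemma A.1.** *Suppose Assumption 3.1 or 3.2 holds. There are $t_0$ and $C$ such that, for $t\ge t_0$ and admissible $I$, the pair $(Z_0,Z_t^I)$ with at most two indices deleted has a density $p$ with $\|p\|_{(6)}\le C$.*

**Proof.** Let $M=|u|\vee|w|$. We claim that (A.1), with at most six factors removed, is $O((1+M)^{-10})$ uniformly in $t\ge t_0$ and $I$.

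We first show that the claim implies the lemma. Write the pair as $Y=\sum_kv_k\xi_k$, where the $\xi_k$ are iid copies of $\varepsilon$ and $v_k\in\mathbb R^2$ with $\sum|v_k|^2\le2$. Deleting two indices removes at most four factors. For $\omega=(u,w)$,

$$E\big[|Y|^2e^{i\langle\omega,Y\rangle}\big]=\sum_{k,l}\langle v_k,v_l\rangle\, E\big[\xi_k\xi_le^{i\langle\omega,Y\rangle}\big].$$

Each expectation factorises, and at most two further factors are altered. Since $|E\varepsilon e^{ix\varepsilon}|\le|x|$, the sum is $O((1+|\omega|^2)(1+M)^{-10})$. Hence $q(y)=(1+|y|^2)p(y)$ has Fourier transform $O((1+M)^{-8})$, and its derivatives up to order six are bounded in $L^2(\mathbb R^2)$. The function $(1+|y|^2)^{-1}$ and its derivatives also belong to $L^2(\mathbb R^2)$. Leibniz' rule and the Cauchy–Schwarz inequality now give $\|p\|_{(6)}\lesssim1$.

*The claim under Assumption 3.1.* Fix a finite set $J$ of at least $6+10/\delta$ indices with $a_j\ne0$. For large $t$,

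$$J\subset[0,t)\qquad\text{and}\qquad|b_j|\le|a_j|/2\quad(j\in J).\tag{A.3}$$

If $|w|\ge|u|$, use the factors $\phi(wa_j)$ with $j\in J$. Otherwise use $\phi(ua_j+wb_j)$ or $\phi(ua_j)$, whichever is present. Each argument has modulus at least $M|a_j|/2$, and the claim follows.

*The claim under Assumption 3.2.* We may suppose that $\kappa\le1$, that $M$ is large and, after rescaling $(u,w)$, that $c=1$. Choose $x_0>0$ with $|\phi(x)|\le e^{-x^2/4}$ for $|x|\le x_0$. It suffices to find factors whose arguments lie in $[-x_0,x_0]$ and have a sum of squares at least of the order of a fixed positive power of $M$. Removing six of them costs only a constant.

Choose an integer $L\asymp M^{1/\theta}$ with $2M|a_j|\le x_0$ for all $j\ge L$. There is a constant $K_0$ such that (A.3) holds for $J=[L,2L)$ whenever $t\ge K_0L$. In that case the previous choice gives $L$ factors whose arguments lie in $[-x_0,x_0]$ and are bounded away from zero, which is enough.

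Suppose now that $t<K_0L$, so that $t\lesssim M^{1/\theta}$. Put

$$x_j=ua_j+wb_j=(u+w)a_j-w(a_j-a_{j+t}),$$

$$H(y)=|u+w|\,y^{-\theta}+Mt\,y^{-\theta-1}+M\,y^{-\theta-\kappa}.$$

Then $|x_j|\le C_1H(j)$ for $j\ge1$. Let $K$ be a large integer, chosen below in terms of $\{a_j\}$ only. Let $N$ be the least integer with $N\ge Kt$ and $C_1H(N)\le x_0$. Then

$$H(N)\gtrsim1,\qquad M^{1/(\theta+1)}\lesssim N\lesssim M^{1/\theta}.$$

The first bound follows from $H(Kt)\gtrsim Mt^{-\theta}$ if $N=Kt$, and from $H(N)\gtrsim H(N-1)$ otherwise. The other two follow from $My^{-\theta-1}\le H(y)\le4My^{-\theta}$ for $y\ge t$.

Let $I=\{j<n\}$. If $n\le4N$, put $L'=L\vee4N\asymp M^{1/\theta}$. The factors $\phi(ua_j)\phi(wb_j)$ with $L'\le j<2L'$ are present, and their arguments lie in $[-x_0,x_0]$. Since $t\le L'$, the larger argument is bounded away from zero for each such $j$. Again this is enough.

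If $n>4N$, the factors $\phi(x_j)$ with $N\le j<4N$ are present, and $|x_j|\le x_0$ there. By telescoping,

$$s(N):=\sum_{N\le j<2N}x_j=(u+w)\sum_{N\le j<2N}a_j-w\sum_{0\le j<t}(a_{N+j}-a_{2N+j}).$$

Put $X_1=(u+w)N^{1-\theta}\int_1^2y^{-\theta}dy$ and $X_2=wtN^{-\theta}(1-2^{-\theta})$. Then

$$s(N)=(1+o(1))X_1-(1+o(1))X_2,\qquad s(2N)=(2^{1-\theta}+o(1))X_1-(2^{-\theta}+o(1))X_2,$$

where the $o(1)$ terms tend to zero as $K\to\infty$, uniformly in $N\ge Kt$. The limiting matrix is invertible. We fix $K$ large and use $M\le|u+w|+|w|$ and $1\le t\le N$ to obtain

$$|s(N)|+|s(2N)|\gtrsim|X_1|+|X_2|\gtrsim|u+w|N^{1-\theta}+MtN^{-\theta}\gtrsim N^\kappa H(N)\gtrsim N^\kappa .$$

By the Cauchy–Schwarz inequality,

$$\sum_{N\le j<4N}x_j^2\gtrsim N^{2\kappa-1}\gtrsim M^{(2\kappa-1)/(\theta+1)}.$$

Since $\kappa>1/2$, the claim follows. $\square$

**Proof of Proposition 3.1.** Define the law of a random pair $(U,V)$ by

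$$Eg(U,V)=\tfrac12E\int_{\varepsilon'}^{\varepsilon}\!\int_{\varepsilon'}^{\varepsilon}g(x,y)\,dx\,dy .$$

Its total mass is $\frac12E(\varepsilon-\varepsilon')^2=1$. For smooth $g$ with bounded derivatives,

$$Eg(\varepsilon,\varepsilon)-Eg(\varepsilon,\varepsilon')=E\,\partial_{12}g(U,V),\qquad E\varepsilon g(\varepsilon)=Eg'(U).\tag{A.4}$$

Thus $U$ and $V$ both have the zero bias law of Goldstein and Reinert (1997). They are integrable if $E|\varepsilon|^3<\infty$.

*Step 1: one replacement.* Let $j_0,j_1,\dots$ be an enumeration of $\mathbb N_0$. In part (i) we use the natural order. Put $I_n=\{j_0,\dots,j_{n-1}\}$ and $\gamma_n=a_{j_n}b_{j_n}$. Let $p_n$ be the density of $(Z_0,Z_t^{I_n})$, and let $h_n$ be the density of the same pair with $j_n$ deleted. Then $p_0=f\otimes f$, and (A.4) gives

$$(p_{n+1}-p_n)(x,y)=\gamma_n\,E\,\partial_{12}h_n(x-a_{j_n}U,\;y-b_{j_n}V).\tag{A.5}$$

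By Lemma A.1, $\|p_{n+1}-p_n\|_{(4)}\lesssim|\gamma_n|$. So $p_n$ converges in $L^1$, and its limit is $f_t$ because $Z_t^{I_n}\to Z_t$ in $L^2$. Moreover

$$\sup_n\|p_n-p_0\|_{(2)}\lesssim\Delta\tag{A.6}$$

with $\Delta=R(t)$.

*Step 2: cancellation.* Under the conditions of (ii), we show that a suitable enumeration gives (A.6) with $\Delta=|r(t)|+a^*(t)$.

Every term $a_jb_j$ has modulus at most $a^*(t)$. Choose $N$ with $\sum_{j\ge N}|a_jb_j|\le a^*(t)$, and reorder the first $N$ terms as follows. As long as possible, take next a term whose product with the current partial sum is non-positive. During this phase the partial sums stay in $[-a^*(t),a^*(t)]$. Afterwards they move monotonically to $\sum_{j<N}a_jb_j$. Hence $\Gamma_n=\sum_{m<n}\gamma_m$ satisfies $|\Gamma_n|\le|r(t)|+2a^*(t)$ for all $n$.

Now $p_n=Eh_n(\cdot-a_{j_n}\varepsilon,\cdot-b_{j_n}\varepsilon')$. So (A.2) and (A.5) give

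$$\|p_{n+1}-p_n-\gamma_n\partial_{12}p_n\|_{(2)}\lesssim|\gamma_n|\,(|a_{j_n}|+|b_{j_n}|).$$

The right-hand sides sum to at most $2a^*(t)$. Summation by parts gives

$$\sum_{m<n}\gamma_mp_m=\Gamma_np_n-\sum_{m<n}\Gamma_{m+1}(p_{m+1}-p_m),$$

and the $\|\cdot\|_{(4)}$ norm of this is $O(\sup_m|\Gamma_m|)$. This proves (A.6) with the new $\Delta$. The bounds on $\beta(t)$ in (i) and (ii) follow from (A.6).

*Step 3: the main term.* Let $f^{[j]}$ be the density of $Z_0-a_j\varepsilon_{-j}$. It is a marginal of a density in Lemma A.1. Hence $\|f^{[j]}\|_{(6)}\lesssim1$, and $\|f^{[j]}-f\|_{(2)}\lesssim|a_j|$ by (A.2). Put $g_j(x)=E(f^{[j]})'(x-a_jU)$. By (A.4) and (A.2),

$$f(x)\,E(\varepsilon_{-j}\mid Z_0=x)=-a_jg_j(x),\qquad\|g_j\|_1\lesssim1,\qquad\lim_{j\to\infty}\|g_j-f'\|_1=0.\tag{A.7}$$

In particular $fm_t=-\sum_ja_jb_jg_j$.

Repeat the proof of (A.6) for the first $n$ replacements, with $j_n$ deleted throughout. Lemma A.1 allows this, and $\Gamma_1,\dots,\Gamma_n$ are unchanged. We obtain $\|h_n-f^{[j_n]}\otimes f^{[j_n+t]}\|_{(2)}\lesssim\Delta$. Inserting this into (A.5) and using (A.2) gives

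$$\|p_{n+1}-p_n-\gamma_n\,g_{j_n}\otimes f'\|_1\lesssim|\gamma_n|\,\big\{\Delta+a^*(t)+E(1\wedge a^*(t)|V|)\big\}.$$

Summing over $n$ bounds $e(t)$ by a constant times $R(t)$ times the bracket. The bracket is $o(1)$ in case (i) and $O(|r(t)|+a^*(t))$ in case (ii).

Finally, if $\int g=\int h=0$, then $\sup_{A,B}|\int_{A\times B}g\otimes h|=\frac14\|g\|_1\|h\|_1$. We take $g=fm_t$ and $h=f'$. Together with $\beta(t)=\frac12\|f_t-f\otimes f\|_1$, this gives (3.1). $\square$

### A.2 Proofs: Arbitrary coefficients

Let $\chi=\log|\phi|$ on $[-1,1]$, where $|\phi|\ge1/2$. This function is even, with $\chi(0)=\chi'(0)=0$ and $\chi''(0)=-1$. Put $r_k(t)=\sum_ja_j^ka_{j+t}$.

Call a real sequence $x$ *controlled* if for every $\eta>0$ there is a $C$ such that

$$|x(t)|\le C\alpha^*(t)+\eta\,a^*(t)\quad\text{for all large }t.$$

The controlled sequences form a vector space. This space is invariant under $S$, because $\alpha^*$ and $a^*$ are non-increasing. We shall show that a suitable invertible filter of $a$ is controlled.

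**Lemma A.2.** *Suppose $\varepsilon$ is not Gaussian and has all moments. Then $\mathcal K=\{k\text{ odd}:\chi^{(k+1)}(0)\ne0\}$ is infinite and contains $1$, and $r_k$ is controlled for every $k\in\mathcal K$.*

**Proof.** Suppose $\mathcal K$ were finite. Then $\varepsilon-\varepsilon'$ would have finitely many non-zero cumulants. Its moment series would converge everywhere, so its characteristic function would be the exponential of a polynomial. By the theorems of Marcinkiewicz and Cramér, $\varepsilon$ would be Gaussian, a contradiction.

Let $|s|\le1/4$ and $w=1/4$. The numbers $Ee^{isZ_0+iwZ_t}$ and $Ee^{isZ_0}Ee^{iwZ_t}$ have modulus at least $7/8$ and differ by at most $16\alpha(t)$. Taking logarithms of their moduli gives

$$\Big|\sum_j\{\chi(sa_j+wb_j)-\chi(sa_j)-\chi(wb_j)\}\Big|\lesssim\alpha(t).$$

Moreover

$$\chi(x+y)-\chi(x)-\chi(y)-y\chi'(x)=\int_0^x\!\!\int_0^y\{\chi''(x'+y')-\chi''(x')\}\,dy'dx'=O(|x|y^2).$$

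Hence the function $G_t(s)=\sum_jb_j\chi'(sa_j)$ satisfies

$$\sup_{|s|\le1/4}|G_t(s)|\lesssim\alpha(t)+R(t)a^*(t).$$

Termwise differentiation gives $G_t^{(k)}(0)=\chi^{(k+1)}(0)\,r_k(t)$. For $k\ge1$ it also gives $\sup|G_t^{(k+1)}|\le C_ka^*(t)$, because $\sum|a_j|^{k+1}\le1$.

For $0<h\le1/(4k)$, the $k$th forward difference of $G_t$ at $0$ with step $h$ equals $h^kG_t^{(k)}(s)$ for some $s\in[0,kh]$. Therefore

$$|\chi^{(k+1)}(0)\,r_k(t)|\le C\,2^kh^{-k}\{\alpha(t)+R(t)a^*(t)\}+kh\,C_k\,a^*(t).$$

We first choose $h$ small and then use $R(t)\to0$. This shows that $r_k$ is controlled for $k\in\mathcal K$. $\square$

**Lemma A.3.** *Under the conditions of Lemma A.2, $y_n=Q_n(S)a$ is controlled for every $n$.*

**Proof.** We use induction on $n$. For odd $k$,

$$y_n(t)=\lambda_n^{-k}r_k(t)-\sum_{m<n}(\lambda_m/\lambda_n)^ky_m(t)-\sum_{j:\,|a_j|<\lambda_n}(a_j/\lambda_n)^ka_{j+t}.$$

The last sum is bounded by $a^*(t)\sum_{|a_j|<\lambda_n}(|a_j|/\lambda_n)^k$. Given $\eta>0$, dominated convergence shows that this is at most $\eta a^*(t)/2$ for some large $k\in\mathcal K$. For that $k$, the remaining terms are controlled by Lemma A.2 and the induction hypothesis. $\square$

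**Proof of Theorem 4.1.** (i) By Proposition 3.1(ii), $2\alpha^*\le\beta^*\lesssim r^*+a^*$.

For the converse, consider the polynomials $P$ for which $P(S)a$ is controlled. They form an ideal of $\mathbb R[z]$. By Lemma A.3 this ideal contains every $Q_n$, and hence their greatest common divisor $Q$.

By Assumption 4.1, $Q$ has no zero in $|z|\le1$. Thus $1/Q(z)=\sum_{k\ge0}q_kz^k$ with $D=\sum|q_k|<\infty$. With $y=Q(S)a$ we have $a_t=\sum_kq_k\,y(t+k)$. Taking $\eta=1/(2D)$ gives, for large $t$,

$$a^*(t)\le Dy^*(t)\le C\alpha^*(t)+\tfrac12a^*(t).$$

So $a^*\lesssim\alpha^*$. Since $r=r_1$ is controlled, we also get $r^*\lesssim\alpha^*$. This proves (4.1) for large $t$. It extends to all $t$ because $a^*(t)>0$.

Finally, $e^*(t)\lesssim R^*(t)\{r^*(t)+a^*(t)\}=o(\alpha^*(t))$. The asymptotic equivalences now follow from (3.1).

(ii) The lower bound follows from Proposition 3.1(ii). The covariance inequality gives $|\operatorname{cov}(Z_0^l,Z_t^m)|\lesssim\alpha(t)^{1-\eta}$ for all fixed $l$, $m$ and $\eta\in(0,1)$. In particular $\mathfrak v\le\mathfrak u$.

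Take $k\in\mathcal K$ with $k\ge3$. The joint cumulant of $k-1$ copies of $Z_0$ and two copies of $Z_t$ has modulus

$$|\chi^{(k+1)}(0)|\sum_ja_j^{k-1}a_{j+t}^2\gtrsim a_t^2 .$$

This cumulant is a polynomial in the bounded moments $EZ_0^lZ_t^m$. It vanishes when they are replaced by $EZ_0^l\,EZ_t^m$. Hence $a_t^2\lesssim\alpha(t)^{1-\eta}$, and $\mathfrak v\le2\theta$. $\square$

**Proof of Proposition 4.3.** In both parts we will have $\sum|a_j|<\infty$ and $a^*(t)\asymp t^{-\theta}$. Then $R(t)\lesssim t^{-\theta}$, and Proposition 3.1(ii) gives $\alpha(t)\lesssim\mu(t)+t^{-2\theta}$. It remains to bound $\mu(t)$.

(i) Take an integer $K$ with $\gamma=\theta/K<1\wedge\eta$. Let $T_n=2^n$, and let $L_n\asymp T_n^\gamma$ be an odd integer. Let $g\not\equiv0$ be a smooth function supported in $(0,1)$. Put $P_n(z)=\prod_{l=1}^K(1+z^{3^lL_n})$ and

$$\sum_ja_jz^j=\sum_{n\ge n_0}T_n^{-\theta}z^{T_n}P_n(z)\sum_{0\le j<L_n}g(j/L_n)(-z)^j .$$

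For large $n_0$, the $n$th term consists of $2^K$ disjoint copies of one block of length $L_n$, all lying in $[T_n,2T_n)$. Thus $a^*(t)\asymp t^{-\theta}$.

We can write $a_j=(-1)^jG(j)$, where on $[T_n,2T_n)$ the smooth function $G$ is a sum of disjoint translates of $\pm T_n^{-\theta}g(\cdot/L_n)$. Hence $|G^{(K)}(x)|\lesssim x^{-\theta-\gamma K}=x^{-2\theta}$. Since $3^lL_n$ is odd, each factor of $P_n(S)$ acts on $G$ as a difference operator. Therefore

$$|(P_n(S)a)(j)|\lesssim L_n^K\,j^{-2\theta}\asymp T_n^\theta\,j^{-2\theta}.$$

By symmetry, $E(\varepsilon_{-j}\mid Z_0)$ depends on $j$ only through the value $a_j$. By (A.7) its $L^1$ norm is $O(|a_j|)$. Grouping the copies of each block gives

$$E(Z_t\mid Z_0)=\sum_n\sum_{0\le j<L_n}E(\varepsilon_{-T_n-j}\mid Z_0)\,(P_n(S)a)(T_n+j+t).$$

Hence $\mu(t)\lesssim\sum_nL_n(T_n+t)^{-2\theta}\lesssim t^{\gamma-2\theta}$.

(ii) Let $p=4k+1$. We use the law with

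$$\phi(x)=\exp(-x^2/2-c|x|^p)$$

for a small $c>0$. Laws of this type go back to Linnik's work on linear forms (see Kagan et al., 1973, Chapter 2). For completeness we check that $\phi$ is a characteristic function.

Let $q$ be the inverse Fourier transform of $e^{-|x|^p}$. It is even and continuous, and repeated integration by parts gives $q(y)\sim(p!/\pi)|y|^{-p-1}$. Thus $q$ is integrable and $\int q=1$. The convolution of $q$ with the $N(0,A)$ density, evaluated at $x$, is a positive multiple of

$$\int q(y)\cosh(\nu y)\,e^{-y^2/(2A)}\,dy,\qquad\nu=|x|/A.$$

Choose $y_1$ such that $q>0$ outside $[-y_1,y_1]$ and $\int_{-y_1}^{y_1}q\ge1/2$. There is a $\nu_0>0$ such that $[-y_1,y_1]$ contributes a positive amount for all $\nu\le\nu_0$ and all large $A$.

For $\nu\ge\nu_0$ this interval contributes at least $-\|q\|_1e^{\nu y_1}$. If $y_2>y_1$ and $A\ge(y_2+1)^2$, the interval $[y_2,y_2+1]$ contributes at least $c'y_2^{-p-1}e^{\nu y_2}$. For a large fixed $y_2$ the second contribution dominates for all $\nu\ge\nu_0$.

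So the convolution is a probability density for large $A$, and rescaling it gives $\phi$. This law satisfies Assumption 3.1. It has $4k$ moments because $\phi$ is $4k$ times differentiable.

Write $\tilde x=\operatorname{sgn}(x)|x|^{p-1}$. Then

$$E[\varepsilon_{-j}e^{isZ_0}]=i\,(a_js+cp\,\tilde a_j\tilde s)\,Ee^{isZ_0}.$$

Using two indices with different non-zero values of $|a_j|$, we conclude that $E(\varepsilon_{-j}\mid Z_0)=a_jW_1+\tilde a_jW_2$ for fixed integrable $W_1$ and $W_2$. Therefore

$$\mu(t)\lesssim\Big|\sum_ja_ja_{j+t}\Big|+\Big|\sum_j\tilde a_ja_{j+t}\Big|.$$

Take $a_j=j^{-\theta}$ for $j\ge3$, $a_1=a_2=x$ and $a_0=-2x-\sum_{j\ge3}a_j$. Then $\sum a_j=0$, and $\sum\tilde a_j\to\mp\infty$ as $x\to\pm\infty$. So we can choose $x$ with $\sum\tilde a_j=0$ as well.

We may now replace $a_{j+t}$ by $a_{j+t}-a_t=O(jt^{-\theta-1})$ in both sums. Since $\theta>2$, this gives $\mu(t)\lesssim t^{-\theta-1}$. Assumption 4.1 holds because all but finitely many values of $|a_j|$ occur only once. $\square$

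### A.3 Proofs: Arbitrary innovations

**Proof of Theorem 5.1.** By Proposition 3.1(i), $e(t)=o(R(t))$. In view of (3.1) it suffices to evaluate $\mu(t)$.

(i) Since $\sum|a_j|=\infty$, Fatou's lemma gives $t^\theta R(t)\to\infty$. Any fixed number of the terms $a_jb_j$ therefore contribute $o(R(t))$. The $a_j$ eventually have constant sign, so $r(t)\sim R(t)$. By (A.7),

$$\|fm_t+r(t)f'\|_1\le\sum_j|a_jb_j|\,\|g_j-f'\|_1=o(R(t)).$$

Thus $\mu(t)\sim\|f'\|_1\,r(t)$.

(ii) Here $R(t)\lesssim|a_t|$ for large $t$. Also $b_j/a_t\to1$ for each $j$, and these ratios are uniformly bounded. By (A.7) and dominated convergence, $E(Z_t\mid Z_0)/a_t\to W$ in $L^1$. This gives the two limits.

For $|s|\le1$ we have $Ee^{isZ_0}\neq0$ and

$$E[We^{isZ_0}]=-i\,Ee^{isZ_0}\sum_j(\phi'/\phi)(sa_j).$$

Put $\zeta(x)=-\chi'(x)/x$, which is even and continuous with $\zeta(0)=1$. If $W=0$, the sum above vanishes, and its real part gives

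$$\sum_ja_j\,\zeta(sa_j)=0,\qquad0<|s|\le1.\tag{A.8}$$

Letting $s\to0$ shows that $\sum a_j=0$. $\square$

**Proof of Corollary 5.2.** The case $d>0$ is Theorem 5.1(i), and the Gaussian case is the Kolmogorov–Rozanov theorem. Let $d<0$. By Theorem 5.1(ii), it suffices to show that $W=0$ forces $\varepsilon$ to be Gaussian.

Here $a_0>0$, $a_j<0$ for $j\ge1$, and $\sum a_j=0$. So the numbers $\pi_j=-a_j/a_0$, $j\ge1$, are probability weights with $\bar\pi=\max\pi_j<1$. Equation (A.8) becomes

$$\zeta(x)=\sum_{j\ge1}\pi_j\,\zeta(\pi_jx),\qquad|x|\le a_0 .$$

Iterating $n$ times expresses $\zeta(x)$ as an average of values of $\zeta$ on $[-\bar\pi^n,\bar\pi^n]$. Hence $\zeta(x)=1$, and $|\phi(x)|^2=e^{-x^2}$ near the origin. So $\varepsilon-\varepsilon'$ has Gaussian moments and is Gaussian. By Cramér's theorem, so is $\varepsilon$. $\square$

**Proof of Theorem 5.3.** We round $j^{-\theta}$ to finer and finer lattices. Let $\tau_k=2^{-n_k}$ for a rapidly increasing sequence of positive integers $n_k$. Put $J_0=0$ and

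$$v_k=\tau_k\big\lceil\tau_k^{-\kappa/(\theta+\kappa)}\big\rceil,\qquad J_k=\lfloor v_k^{-1/\theta}\rfloor .$$

Then $\tau_k\asymp J_k^{-\theta-\kappa}$. Since $J_k\tau_k^2\to0$ as $n_k\to\infty$, we can choose the $n_k$ so that $J_k$ is increasing and $\sum_{l>k}J_l\tau_l^2=o(\tau_k^2)$. Define $a_0=1$ and

$$a_j=\tau_k\lfloor j^{-\theta}/\tau_k\rfloor,\qquad J_{k-1}<j\le J_k .$$

On this range the rounding error $\delta_j=j^{-\theta}-a_j$ satisfies $0\le\delta_j\le\tau_k\lesssim j^{-\theta-\kappa}$, as required. Moreover $(J_k+1)^{-\theta}<v_k\le a_{J_k}$, so $\delta_{J_k}\lesssim J_k^{-\theta-1}$.

For large $|u|$, at least a constant times $|u|^{1/\theta}$ indices satisfy $1/2\le|ua_j|\le1$. Hence $|Ee^{iuZ_0}|\le\exp(-c'|u|^{1/\theta})$ for large $|u|$, and $Z_0$ has an infinitely differentiable density.

Now write

$$Z_1-Z_0=a_0\varepsilon_1+\sum_{j\ge0}(a_{j+1}-a_j)\varepsilon_{-j}.$$

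The first term and all terms with $j<J_k$ lie in $\tau_k\mathbb Z$. The sum of the other terms has variance

$$\sum_{j\ge J_k}(a_{j+1}-a_j)^2\lesssim J_k^{-2\theta-1}+\delta_{J_k}^2+\sum_{l>k}J_l\tau_l^2=o(\tau_k^2),$$

where we used $\kappa<1/2$. By stationarity, for each fixed $t$ the distance from $(Z_t-Z_0)/\tau_k$ to $\mathbb Z$ tends to zero in probability as $k\to\infty$.

By the Riemann–Lebesgue lemma, the fractional part of $Z_0/\tau_k$ is asymptotically uniform. Let $A_k$ be the set of $x$ for which the fractional part of $x/\tau_k$ is less than $1/2$. Then $P(Z_0\in A_k)\to1/2$ and $P(Z_0\in A_k,\,Z_t\in A_k)\to1/2$. Hence $\alpha(t)=1/4$. $\square$
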